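# How fine must the grid be? Subdividing deterministic gridworlds with equality guards

Claude

*Autonomous unpublished manuscript*

Programmatic policies for two dimensional gridworlds can be synthesized on a continuous relaxation, with the aim of transferring them to a sufficiently fine subdivision of the grid. We show that there is no computable notion of "sufficiently fine" once regions may be segments or points, as happens when guards contain linear equalities. For every recursively enumerable set, we construct one such gridworld whose solvable subdivisions encode that set. It is therefore undecidable whether any subdivision is solvable, even when the number of regions is bounded and the relaxation is won with three changes of direction. We also give a six-region gridworld of this kind on whose solvable $n\times n$ subdivisions subgoal programs with linear tests need size $\Omega(n)$. This bound is tight up to a constant factor.

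Additional Key Words and Phrases: Programmatic policies, Gridworld, Discretization, Undecidability

## 1 INTRODUCTION

Programmatic reinforcement learning looks for policies that are short programs. When the environment is itself a short program, for instance in the PRISM syntax [6], one would like the policy to depend on that program and not on the number of states. Shabadi [10] studies this question for $n\times n$ gridworlds cut into $k$ convex regions by linear predicates. That work passes to a continuous relaxation, for which it gives subgoal programs storing $O(k^4)$ segments, regardless of $n$. To return to the grid, it proposes subdividing the cells, under the assumption that the grid has become fine enough for discrete paths to be continuous paths [10, Section B.5]. The later version [11] treats only the continuous model. We know of no earlier lower bound on the subdivision required.

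There are reasons to expect an effective bound. Reachability is decidable for planar systems with piecewise constant derivatives [1] and for planar polygonal differential inclusions [2, 8], essentially because trajectories need not cross themselves. The familiar undecidability results for two integer variables avoid this constraint by using control states [7] or affine jumps [3]. A gridworld has neither: its transition graph is a subgraph of the planar grid.

We show that, when equality guards are allowed, no effective bound exists. A computation can be stored in the subdivision factor itself, and an agent making unit steps can be forced to check it. The check reads the same integers in several bases. That independent bases lead to undecidability is an idea from logic, due to Villemaire [12] and strengthened by Hieronymi and Schulz [5]. Their theorems concern first-order formulas with addition and several variables. Our agent holds only one integer at a time and must move along noncrossing tracks, so we need a different encoding.

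## 2 SUBDIVISIONS OF A 2D DETERMINISTIC GRIDWORLD

A gridworld $\mathcal G$ is a square partitioned into convex regions by linear predicates with integer coefficients. Each region enables some of the actions `LEFT`, `RIGHT`, `UP` and `DOWN`. The agent must travel from an entry point to a target region.

The $m$-th *subdivision* $\mathcal G^{(m)}$ cuts every unit box into $m\times m$ boxes. Equivalently, each predicate $ax+by\le c$ becomes $ax+by\le cm$, and the agent still moves by one cell at a time. The *spectrum* of $\mathcal G$ is
$$\mathrm{Spec}(\mathcal G)=\{m\ge1:\text{the target is reachable in }\mathcal G^{(m)}\}.$$

A region is *thin* if it is a segment or a point. Thin regions arise from guards such as `x = 2*y`, and the discrete model of [10, Definition A.1] permits them. Our lower bounds use them. They limit the passage from the relaxation to the grid, and make no claim about the size of continuous policies.

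## 3 CONTRIBUTIONS

**Spectra encode all recursively enumerable sets.** Write $v_p(w)$ for the exponent of the prime $p$ in $w$.

**Theorem 3.1.** *Given a machine enumerating a set $A\subseteq\mathbb N$, one can compute a gridworld $\mathcal G$, with thin regions, such that*
$$A=\{v_7(m-1)-2: m\in\mathrm{Spec}(\mathcal G)\}.$$
*Every element of $A$ arises from infinitely many $m$. The continuous relaxation of $\mathcal G$ is won by a path with three changes of direction.*

**Corollary 3.2.** *There is a constant $k$ such that the following hold for gridworlds with at most $k$ regions, possibly thin, whose relaxation is won with three changes of direction.*

1. *It is undecidable whether some subdivision is solvable, and whether infinitely many are.*
2. *No computable function of the gridworld bounds the least element of every nonempty spectrum.*
3. *For one fixed gridworld, it is undecidable whether its spectrum meets a given arithmetic progression.*

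The proofs are in Appendix B. One spiral makes the agent erase the digits of $m$ in a fixed base, starting from the lowest. After each step, a second spiral inspects the remaining number modulo powers of a prime. The gaps between the digits of $m$ act as discrete logarithms, and can be chosen so that the successive numbers describe the run of a counter machine.

**A tight bound on subgoal programs.** Even on solvable subdivisions, policy size can depend on the grid. We keep the control structure of [10], a sequence of `UNTIL` blocks with memoryless bodies, and allow arbitrary linear tests on the current cell (Definition C.1).

**Theorem 3.3.** *There is a gridworld with six regions, two of them thin, that has infinitely many solvable subdivisions. On each of them, every winning subgoal program has size at least $n/2$, where $n$ is the side of the grid. Conversely, every solvable instance of side $n$ defined by $K\ge1$ linear inequalities has a winning subgoal program of size $O(Kn)$.*

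Thus the $O(k^4)$ bound has no counterpart for these programs on the grid. The proof is in Appendix C.

**Future work.** Without thin regions, spectra can still fail to be eventually periodic (Example A.2), but our proof of undecidability does not apply. It also produces only empty or infinite spectra. We leave open whether the largest element of a finite spectrum is computably bounded.

## A GRIDWORLDS AND THEIR SUBDIVISIONS

*Definition A.1.* A *gridworld* $\mathcal G$ consists of:

1. an axis-parallel square $Q\subset\mathbb R^2$ with integer corners;
2. a finite partition of $Q$ into regions, each defined by a conjunction of strict or weak linear inequalities with integer coefficients;
3. a set of actions for each region;
4. an entry point $e\in Q\cap\mathbb Z^2$ and a target region.

The cells of $\mathcal G^{(m)}$ are the integer points of $mQ$. The cell $(x,y)$ belongs to the region containing $(x/m,y/m)$, and the entry cell is $me$. An enabled action moves the agent to the adjacent cell in that direction, if there is one.

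A path in the *continuous relaxation* is a polygonal line, each piece of which lies in the closure of a region and points in the cone generated by that region's actions.

Up to translation, $\mathcal G^{(m)}$ is an instance of the class LINGRID of [10].

*Example A.2 (Outward spiral).* Let $Q=[-2,2]^2$ and $e=(0,0)$. The target is $x\ge1$, and the region $x\le-1$ has no actions. The strip between them is divided as follows.

| Action | Region |
|---|---|
| `RIGHT` | $y\le x$ and $x+2y\le0$ |
| `UP` | $y<x$ and $x+2y>0$ |
| `LEFT` | $y\ge x$ and $x+2y>0$ |
| `DOWN` | $y>x$ and $x+2y\le0$ |

The agent first steps to $(1,0)$. As long as it remains in the strip, after climbing column $r$ it turns at $(r,r)$, $(-2r,r)$, $(-2r,-2r)$ and $(4r+1,-2r)$. It wins if it reaches $x=m$ before $x=-m$. With $r_i=(4^i-1)/3$, the spectrum is therefore the set of integers in $\bigcup_{i\ge0}(2r_i,r_{i+1}]$. This set is not eventually periodic, although no region is thin.

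## B SPECTRA THAT ENCODE COMPUTATIONS

We first define an arithmetic condition on $m$ (B.1) and show that it can express halting (B.2). We then build a gridworld that checks it (B.3 and B.4).

### B.1 Descents and tests

Fix
$$P=5\cdot7\cdot11\cdot13,\qquad B=2P-1.$$
For a positive integer $w$, let $\mathrm{unit}_p(w)=w/p^{v_p(w)}$.

*Definition B.1 (Descent).* Write a positive integer as $u=B^jz$ with $B\nmid z$. The *step* from $u$ leads to $u-B^j$. It is *legal* if $z\equiv1$ or $2\pmod{2B}$. The *descent* of $m$ is the sequence obtained by taking steps from $m$ until $0$ is reached.

A step decrements the lowest nonzero digit in base $B$. This is the traversal used in Fenwick trees [4]. It suits the plane because the intervals $[u-B^j,u]$ are nested or have disjoint interiors.

*Definition B.2 (Specification).* A *specification* consists of:

1. a positive multiple $M$ of $4BP^2$;
2. a residue $\mu$ coprime to $M$, with $\mu\equiv1\pmod{2BP}$ and $\mu\not\equiv1\pmod M$;
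3. a nonempty finite list of *tests* $(S,p,a,\Gamma)$, where $S$ is a union of residue classes modulo $M/2$, $p\in\{7,11,13\}$, $a\in\{0,1,2\}$, and $\Gamma$ is a set of residues modulo $p^2$.

An integer $u\ge1$ *passes* a test if
$$u\in S\quad\text{or}\quad \mathrm{unit}_p\big((p-1)u-a\big)\bmod p^2\in\Gamma.$$
An integer $m\ge1$ *satisfies* the specification if $m\equiv\mu\pmod M$, all steps of its descent are legal, and every term strictly between $0$ and $m$ passes every test.

Note that every positive $m\equiv\mu\pmod M$ is odd and exceeds $2BP$.

**Lemma B.3.** *Let $m>1$ and $m\equiv1\pmod{2B}$.*

1. *Every positive term reached from $m$ by legal steps exceeds $m/3$.*
2. *If all steps are legal, the terms after $m$ have the form*
$$m-1=e_0>o_0>e_1>\dots>e_T>o_T>e_{T+1}=0,$$
*where $e_t$ is even, $o_t$ is odd, and $e_t+e_{t+1}=2o_t$.*

*Proof.* Let $d$ be the leading digit of $m$, in position $J$, so that $m<(d+1)B^J$. Legal steps only decrement digits equal to $1$ or $2$. If $d\ge3$, all terms reached are at least $dB^J>m/2$. If $d\le2$, all positive terms are at least $B^J>m/3$. This proves (1).

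The first step leads to the even number $m-1$. If $u=B^jz$ is even and its step is legal, then $z\equiv2\pmod{2B}$, because $B$ is odd. The next two terms are thus $u-B^j$ and $u-2B^j$. This proves (2). □

### B.2 Encoding counter machines

**Lemma B.4.** *If $R\ge1$ and $g\equiv\pm1\pmod P$, then $B^j\equiv g\pmod{P^R}$ for infinitely many $j\ge1$.*

*Proof.* Let $g\equiv\varepsilon\pmod P$ with $\varepsilon=\pm1$. For each prime $p\mid P$, the number $-B=1-2P$ is $1$ modulo $p$ but not modulo $p^2$. Modulo $p^R$, it therefore generates the group of residues congruent to $1$ modulo $p$, which has order $p^{R-1}$. These four orders are odd and pairwise coprime. By the Chinese remainder theorem, infinitely many $j$ satisfy both $(-B)^j\equiv\varepsilon g\pmod{P^R}$ and $(-1)^j=\varepsilon$. □

The next lemma compares two unbounded valuations using finitely much information about each of three numbers. It refines the colouring by lowest nonzero digit used by Rado [9]. Put
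$$\chi_p(1)=1+2p,\qquad\chi_p(0)=3,\qquad\chi_p(-1)=2+p.$$

**Lemma B.5.** *Let $p\ge5$ be prime, and suppose that $\mathrm{unit}_p(w)\equiv1$ and $\mathrm{unit}_p(w')\equiv2\pmod{p^2}$. For $d\in\{-1,0,1\}$,*
$$v_p(w')-v_p(w)=d\iff\mathrm{unit}_p(w+w')\equiv\chi_p(d)\pmod{p^2}.$$

*Proof.* According as the difference of valuations is at most $-2$, equal to $-1$, $0$ or $1$, or at least $2$, the unit part of the sum is $2$, $2+p$, $3$, $1+2p$ or $1$ modulo $p^2$. These five residues are distinct. □

**Proposition B.6.** *Given a recursively enumerable set $A$, one can compute a specification such that*
$$A=\{v_7(m-1)-2: m\text{ satisfies the specification}\}.$$
*Each $i\in A$ arises from infinitely many $m$, all of which satisfy $6(m-1)\equiv7^{i+2}\pmod{7^{i+3}}$.*

*Proof.* Every recursively enumerable set is accepted by a deterministic machine with three counters, one of which holds the input [7]. Name the counters $c_7,c_{11},c_{13}$. A transition depends on the control state and on which counters are zero. It adds $-1$, $0$ or $1$ to each counter and keeps them nonnegative. Choose a machine that reaches a state `halt` from $(q_{\rm in};i+1,0,0)$ exactly when $i\in A$. Once in `halt`, it stays there without changing its counters.

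*Modes.* A *mode* is a triple $s=(q,Z,\tau)$, consisting of a control state, a set $Z\subseteq\{7,11,13\}$ of counters declared zero, and a clock $\tau\in\mathbb Z/4$. Put $a(s)=0$ if $\tau$ is even and $a(s)=2$ otherwise.

There is an *arrow* from $(q,Z,\tau)$ to $(q',Z',\tau+1)$, for every $Z'$, when the transition for $(q,Z)$ leads to $q'$. The arrow carries that transition's counter updates. The clock ensures that no two modes are joined by arrows in both directions. We add a symbol $\bot$ and call $\{s,\bot\}$ a *final pair* if $s$ has state `halt` and an odd clock.

Number the modes $s_1,\dots,s_h$. Set $\sigma(s_j)=2^j-1$ and $\sigma(\bot)=0$, and choose $\kappa$ with $5^\kappa>2^{h+1}$. By uniqueness of binary expansions, $\sigma(s)+\sigma(s')\bmod5^\kappa$ determines the unordered pair $\{s,s'\}$.

*The tests.* When $u\equiv-a\pmod P$ with $a\in\{0,1,2\}$, define
$$w_p(u)=(p-1)u-a\qquad(p=5,7,11,13).$$
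This is a multiple of $p$, and it is positive if $u$ is. In the conditions below, $p$ ranges over $7,11,13$.

A positive even $u$ is *good* if there is a mode $s=(q,Z,\tau)$ such that:

- **(E1)** $u\equiv-a(s)\pmod P$ and $w_5(u)\equiv5\sigma(s)\pmod{5^{\kappa+1}}$;
- **(E2)** $p^2\nmid w_p(u)$ exactly when $p\in Z$;
- **(E3)** $\mathrm{unit}_p(w_p(u))\equiv1+a(s)/2\pmod{p^2}$.

Such a $u$ *represents* the configuration with state $q$ and counters $c_p=v_p(w_p(u))-1$. By (E2), $Z$ is its set of zero counters.

A positive odd $u$ is *good* if there is an arrow or a final pair $\{s,s'\}$ such that:

- **(O1)** $u\equiv-1\pmod P$ and $2w_5(u)\equiv5(\sigma(s)+\sigma(s'))\pmod{5^{\kappa+1}}$;
- **(O2)** in the case of an arrow, $2\,\mathrm{unit}_p(w_p(u))\equiv\chi_p(d_p)\pmod{p^2}$.

Here $d_p$ is the arrow's update to $c_p$ if the arrow starts at an even clock, and the negative of that update otherwise.

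Let $M=4B\cdot5^{\kappa+1}(7\cdot11\cdot13)^2$. The residue of $u$ modulo $M/2$ determines its parity, its mode or pair if it has one, and the truth of (E1), (E2) and (O1). One test with $\Gamma=\emptyset$ therefore enforces these three conditions. For each remaining residue class and each $p$, we enforce (E3) or (O2) by a test whose set $S$ is the complement of that class. Passing all tests is then equivalent to being good.

Let $s_{\rm in}=(q_{\rm in},\{11,13\},0)$, and define $\mu$ modulo $M$ by
$$\mu\equiv1\pmod{4B\cdot49},\qquad4(\mu-1)\equiv5\sigma(s_{\rm in})\pmod{5^{\kappa+1}},$$
$$(p-1)(\mu-1)\equiv p\pmod{p^2}\qquad(p=11,13).$$
This residue meets the requirements of Definition B.2.

*From a satisfying $m$ to a halting run.* Take the terms $e_t,o_t$ of Lemma B.3, and assign the symbol $\bot$ to $e_{T+1}=0$. By the choice of $\mu$, the term $e_0=m-1$ represents $(q_{\rm in};i+1,0,0)$, where $i=v_7(m-1)-2\ge0$. Condition (E3) gives the congruence in the statement.

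Since $e_t+e_{t+1}=2o_t\equiv-2\pmod P$, one of $e_t,e_{t+1}$ has $a=0$ and the other has $a=2$. Hence
$$w_p(e_t)+w_p(e_{t+1})=2w_p(o_t)\qquad(p=5,7,11,13).\tag{1}$$
For $p=5$, this shows that the pair attached to $o_t$ consists of the modes of $e_t$ and $e_{t+1}$. For $t=T$ the pair is final, so $e_T$ represents a configuration in state `halt`.

For $t<T$ the pair is an arrow. By (1), (E3), (O2) and Lemma B.5, the counters differ as that arrow prescribes. Thus one of the two represented configurations is the successor of the other. The machine is deterministic, so it halts from one exactly when it halts from the other. It follows that it halts from the configuration of $e_0$, that is, $i\in A$.

*From a halting run to a satisfying $m$.* Let $i\in A$, and choose an odd time $T$ at which the run is in state `halt`. Let $s(t)$ and $c_p(t)$ be its mode and counters at time $t$, with clock $t\bmod4$, and put $a_t=a(s(t))$. Choose $R\ge\kappa+1$ with $R\ge c_p(t)+3$ for all $p$ and all $t\le T$. For $0\le t\le T$, define $Y_t$ modulo $P^R$ by
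$$4Y_t-a_t\equiv5\sigma(s(t))\pmod{5^R},$$
$$(p-1)Y_t-a_t\equiv(1+a_t/2)\,p^{c_p(t)+1}\pmod{p^R}\qquad(p=7,11,13).$$
Put $Y_{T+1}=0$. Modulo $P$, the sequence $Y_0,\dots,Y_{T+1}$ alternates between $0$ and $-2$. Lemma B.4 therefore supplies exponents $1\le j_0<\dots<j_T$ with $2B^{j_t}\equiv Y_t-Y_{t+1}\pmod{P^R}$. Set
$$m=1+\sum_{t=0}^T2B^{j_t}.$$

All steps of its descent are legal, and its even terms are $e_t=\sum_{r\ge t}2B^{j_r}\equiv Y_t\pmod{P^R}$. The positive even terms are good by the choice of $Y_t$. The odd terms are their averages, so they are $-1$ modulo $P$ and satisfy (1). They are then good by Lemma B.5.

The sum defining $m$ has an even number of terms, so $m\equiv1\pmod{4B}$. Together with $m-1\equiv Y_0\pmod{P^R}$, this gives $m\equiv\mu\pmod M$ and $v_7(m-1)=i+2$. Finally, $j_T$ can be arbitrarily large. □

### B.3 Layers and coils

Fix a specification. We describe $\mathcal G^{(m)}$ using predicates that are homogeneous and linear in $(x,y,m)$, with coefficients independent of $m$. Setting $m=1$ and cutting the complement of the target along all the lines used then gives one gridworld $\mathcal G$. Translation by fixed integer multiples of $m$ preserves homogeneity, so each component can be described in its own coordinates. Cells that we do not mention have no actions.

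In this subsection, behaviour is analysed only for $m\equiv\mu\pmod M$.

**Lemma B.7 (Layers).** *Let $G$ be a directed graph on $\mathbb Z\times\{0,\dots,H\}$ whose edges join grid neighbours, and suppose that $G$ is invariant under translation by $(M,0)$. For every sufficiently large integer $L$, homogeneous predicates can assign actions to the rectangle $0<x\le2m$, $0\le y\le Lm$ so that:*

1. *each vertex $(x,j)$ with $1\le x\le2m$ is represented by a vertical run of cells in column $x$, along which the agent moves freely;*
2. *the runs for $j=0$ and $j=H$ contain the bottom and top cells of the column, and these cells enable `UP` and `DOWN`;*
3. *the agent passes between runs, or leaves the rectangle sideways, exactly along the edges of $G$.*

*Proof.* Enable `UP` and `DOWN` by default. Given a residue $\rho$ modulo $M$ and an integer $h$, choose $c\in[Mh,M(h+1))$ with $c\mu\equiv-\rho\pmod M$. The segment
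$$My-x=cm,\qquad0<x\le2m,$$
lies strictly between heights $hm$ and $(h+2)m$. It contains one cell in each column $x\equiv\rho\pmod M$ and no other cell. Call it a *gate*.

Stack gates at disjoint heights, following the rows of $G$. For each residue class of horizontal edges in row $j$, place a gate enabling `UP`, `DOWN` and the direction of those edges. Between rows $j$ and $j+1$, place one gate for each residue class. It enables `UP` exactly when the upward edges of that class are present, and `DOWN` exactly when the downward edges are. The gates between rows cut the columns into the required runs. □

*Definition B.8 (Coil).* Let $b\ge7$ and $a\in\{0,1,2\}$, with $2b\mid M$. A *coil* with parameters $(b,a)$ has three parts.

The *core* is the square $[-Lm,0]^2$.

The *layer* occupies $0<x\le2m$, $-Lm\le y\le0$. It simulates a graph with rows $0,1,2$. For every integer $z$, with $u=bz-a$, this graph contains an odd and an even *track*:
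$$(2u-1,2)\ \text{—}\ (2u-1,1)\ \text{—}\cdots\text{—}\ (b(2z-1),1)\ \text{—}\ (b(2z-1),0),$$
$$(2u,2)\ \text{—}\ (2u,1)\ \text{—}\cdots\text{—}\ (2bz,1)\ \text{—}\ (2bz,0).$$
In row $1$ they occupy $[2bz-b,\,2bz-2a-1]$ and $[2bz-2a,\,2bz]$, so all tracks are disjoint. A track is *inward* if directed from row $2$ to row $0$, and *outward* if directed the other way. The directions, and some leftward edges in row $2$, are chosen below. There are no other edges.

For each integer $0<r\le2m/b$, a two-way *wire* goes around the core through the points
$$(r,0),\ (r,r),\ (-Lm-r,\,r),\ (-Lm-r,\,-Lm-r),\ (br,\,-Lm-r),\ (br,\,-Lm).$$

The wires are disjoint and can be defined by homogeneous predicates. Indeed, as $r$ ranges over the real interval $(0,2m/b]$, their straight parts sweep five polygons and their corners sweep four segments. On each, we enable the two actions pointing along the wire. The last polygon also contains cells in columns not divisible by $b$. These cannot be entered from a wire, and the bottom runs of these columns represent isolated vertices, so they play no role.

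Call the run representing $(x,2)$ *lane $x$*. Wire $r$ joins lane $r$ to the vertex $(br,0)$. Hence, for $1\le z\le m/b$ and $u=bz-a$, a track followed by a wire links
$$\text{lane }2u-1\text{ with lane }2z-1,\qquad\text{lane }2u\text{ with lane }2z.\tag{2}$$
Such a link leads from $u$ to $z$ if its track is inward, and from $z$ to $u$ if it is outward. Apart from the edges in row $2$, every link between lanes has this form for some $z\ge1$. No wire starts at a lane $x\ge m/2$.

### B.4 Checking a specification

The *module* of a test $(S,p,a,\Gamma)$ has four parts (Fig. 1).

1. The *lower coil* has parameters $(B,0)$. Its odd tracks are inward and its even tracks are outward. Row $2$ has an edge $2z-1\to2z-2$ whenever $z\equiv1$ or $2\pmod{2B}$.
2. The *upper coil* has parameters $(p,a)$ and is reflected by $y\mapsto Lm-y$. Its even tracks are inward and its odd tracks are outward. Row $2$ has an edge $2z\to2z-1$ whenever $(p-1)z-a$ is prime to $p$ and belongs to $\Gamma$ modulo $p^2$.
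3. The *middle layer* occupies $0\le y\le Lm$ and is restricted to $m/2\le x\le2m$. It has one row, with an edge $2u\to2u-1$ for each $u\in S$.
4. The *entrance* is the segment $y=0$, $2m\le x\le3m$. Its only action is `LEFT`, overriding the previous actions at $(2m,0)$.

All three graphs have period $M$, so Lemma B.7 applies. For $x\ge m/2$, the middle layer joins lane $x$ of the two coils into one lane. Wires stay within distance less than $m/2$ of their cores, except where they widen to meet the far side of their own layer. They therefore avoid the middle layer and the other coil.

```
 +-----------------------+
 |   +--------+----------+--+
 |   |  core  |    layer    |      upper coil
 |   +--------+--+---+------+
 +---------------+   |      |
                     |middle|
 +---------------+   |      |
 |   +--------+--+---+------+ <--  entrance
 |   |  core  |    layer    |      lower coil
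 |   +--------+----------+--+
 +-----------------------+
```
Fig. 1. A module. One wire of each coil is drawn.

**Lemma B.9.** *Let $m\equiv\mu\pmod M$. From the entrance, the agent can reach the lower core if and only if all steps of the descent of $m$ are legal and every term strictly between $0$ and $m$ passes the test.*

*Proof.* The entrance leads to lane $2m-1$. Let $u$ be a positive term reached by legal steps. By Lemma B.3, $u>m/3$, so lanes $2u-1$ and $2u$ are shared by the two coils. We determine where each of them leads.

*From lane $2u-1$.* Only the lower coil offers a way out. Write $u=B^jz$ with $B\nmid z$. The odd links in (2) divide $u$ by $B$ until the agent reaches lane $2z-1$. It can continue exactly when the step from $u$ is legal, and it then moves to column $2(z-1)$.

If $z=1$, it is now in the core, and the next term of the descent is $0$. Otherwise the even links multiply $z-1$ by $B$ until the agent reaches lane $2u'$, where $u'=B^j(z-1)$ is the next term. It cannot multiply again, since $u'>m/3$. All intermediate lanes have index at most $2m/B$, so they do not meet the middle layer.

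*From lane $2u$, where $u\le m-1$.* The lower coil offers no way out. The middle layer leads to lane $2u-1$ exactly when $u\in S$.

In the upper coil, the even links replace the current value $u$ by $z=(u+a)/p$ for as long as this is an integer. These links exist: $u+a$ is a multiple of $p$ not exceeding $m+1$, and $p\mid m-1$, so $u+a\le m-1$. Moreover,
$$(p-1)u-a=p\big((p-1)z-a\big).$$
The agent thus arrives at the lane $2z^*$ for which $(p-1)z^*-a=\mathrm{unit}_p((p-1)u-a)$. It can move to lane $2z^*-1$ exactly when this number lies in $\Gamma$ modulo $p^2$. The odd links $z\mapsto pz-a$ then retrace the same values and end at lane $2u-1$. Again, no intermediate lane meets the middle layer.

So lane $2u$ leads to lane $2u-1$ exactly when $u$ passes the test, and leads directly to no other shared lane. The lemma follows by induction along the descent. □

**Proposition B.10.** *From a specification one can compute a gridworld whose spectrum is the set of integers satisfying it, and whose relaxation is won with three changes of direction.*

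*Proof.* *Combining the tests.* Enclose each module in the rectangle
$$[-(L+1)m,\,3m]\times[-(L+1)m,\,(2L+1)m].$$
The only cell on its boundary that has an action belongs to the entrance. The lower core of the last module is the target. Working backwards through the list, choose each module's $L$ so large that the next module's rectangle fits in the interior of its lower core. Enable all four actions in the rest of that core.

An agent in one lower core can reach the next entrance, and cannot get through the next rectangle's boundary elsewhere. For $m\equiv\mu\pmod M$, Lemma B.9 thus shows that the target is reachable from the first entrance exactly when $m$ satisfies the specification.

*Checking the residue.* We add a filter, described in its own coordinates. The entry is $(0,0)$, with action `RIGHT`. Choose $0<c<M$ with $c\mu\equiv-1\pmod M$. On the rectangle $0<x\le m$, $0\le y\le2m$, the only action is `UP`, except on the line
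$$My-x=cm,\tag{3}$$
where it is `LEFT`. The segment $x=0$, $0<y<3m$ has action `UP`.

For any $m\ge1$, the agent climbs column $1$. It meets a cell of (3) exactly when $M\mid cm+1$, that is, when $m\equiv\mu\pmod M$. In that case it steps into column $0$ and reaches $(0,3m)$. Otherwise it stops at $(1,2m+1)$. Place the filter's origin at $(4m,-3m)$ in the coordinates of the first module, and extend that module's entrance to $(4m,0)$. The spectrum is now as claimed.

*The relaxation.* Choose an integer $j$ such that the line $y=(j+\frac12)m$ crosses the target. Give the action `LEFT` to the part of this line between the target and $x=2m$. For odd $m$ this segment contains no cell, and for even $m$ the agent stops in the filter. The spectrum is therefore unchanged.

In the relaxation, the agent goes up from $(4,-3)$ to $(4,0)$, left to $(2,0)$, down to $(2,j+\frac12)$, and left to the target. The downward part lies in the closures of the two dimensional regions of the lower layer, all of which enable `DOWN`. □

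*Proof of Theorem 3.1.* Combine Propositions B.6 and B.10. □

*Proof of Corollary 3.2.* Fix an undecidable recursively enumerable set $A$ and its gridworld $\mathcal G$. For $i\in\mathbb N$, the congruences
$$m\equiv\mu\pmod M,\qquad6(m-1)\equiv7^{i+2}\pmod{7^{i+3}}$$
define one invertible residue class $C_i$ modulo $7^{i+1}M$. By Proposition B.6, $\mathrm{Spec}(\mathcal G)\cap C_i$ is infinite if $i\in A$ and empty otherwise. This proves (3).

Replace the filter's line by the corresponding line for $C_i$. The resulting gridworld has spectrum $\mathrm{Spec}(\mathcal G)\cap C_i$ and the same continuous winning path. Only one equality guard has changed, so the number of regions is bounded independently of $i$. This proves (1).

Each subdivision is a finite graph. A computable bound as in (2) would therefore let us decide nonemptiness of the spectrum by finitely many graph searches, contradicting (1). □

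## C THE SIZE OF SUBGOAL PROGRAMS ON THE GRID

The programs of [10] act on edges of the relaxation. We use the following version acting on cells.

*Definition C.1.* A *subgoal program* is a finite sequence of blocks `UNTIL C: π`. Both $C$ and $\pi$ are decision trees whose tests are linear inequalities in $(x,y)$ with arbitrary real coefficients. The agent plays the action returned by $\pi$ until $C$ holds, and then passes to the next block. The *size* of the program is its number of blocks plus its number of tests.

*Proof of Theorem 3.3.* *Lower bound.* Take the square $[-2m,2m]^2$, so that $n=4m$. The entry is $(2m,0)$ and the target is $x\le0$. For $x>0$, enable `UP` and `DOWN` everywhere, and also enable `LEFT` on the segments
$$2y-x=2m\qquad\text{and}\qquad2y-x=-3m.$$
There are six regions. For even $m$, neither segment has a cell in an odd column, so the instance is unsolvable.

For odd $m$, each even column has a single exit, above row $0$, and each odd column has a single exit, below row $0$. The instance is solvable, and every winning path traverses columns $2m,\dots,1$ in order, meeting row $0$ in each. At its last visit to $(x,0)$, it plays `UP` if $x$ is even and `DOWN` if $x$ is odd.

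Consider these last visits for two consecutive columns. Either they occur in different blocks, or some test distinguishes the two cells. A linear test changes value at most once along row $0$, and the program never returns to an earlier block. There are $2m-1$ pairs of consecutive columns, so
$$(\text{blocks}-1)+\text{tests}\ge2m-1.$$
The size is at least $2m=n/2$.

*Upper bound.* Among the shortest winning paths, choose one minimizing the sum of the times of its vertical moves. Consider a horizontal move followed by a vertical move. If the four corners of the unit square they span lay in one region, we could exchange the two moves and decrease that sum. So one of the $K$ inequalities is nonconstant on these corners.

An inequality is nonconstant on the corners of at most $2n$ unit squares. Indeed, after reflecting the axes, its two coefficients are nonnegative. It must then distinguish the lower left corner from the upper right one, which happens at most once along each diagonal.

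The path is simple, so each square accounts for at most four turns. There are thus at most $8Kn$ turns from horizontal to vertical, and $O(Kn)$ straight runs. Each run is executed by one block with one test. □
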